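\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ELI}{\mathcal{ELI}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cv}{\mathcal{C}v}
\newcommand{\GCI}{\mathit{GCI}}
\newcommand{\Day}{\mathit{Day}}
\newcommand{\nxt}{\mathit{next}}

\title{A pumping proof of the finite basis theorem\\
for the description logic $\ALC$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aiguier, Atif, Bloch and Hudelot proved that, over a finite signature, the
general concept inclusions (GCIs) of $\ALC$ that are true in a finite model
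have a finite basis. We give a one-paragraph proof of their theorem from the
pigeonhole principle. If the model has $n$ elements, the true GCIs of height
at most $2^n$ form a basis, because they allow every other true GCI to be
shortened. The proof needs no representative concepts, no operation tables and
no case analysis on constructors. As complements, still over a finite
signature, we compute for every finite model a basis whose number of axioms is
at most linear in $n$, and we recover the extension of the theorem to finitely
generated complete covarieties.
\end{abstract}

\section{Introduction}

Description logics (DLs)~\cite{handbook} describe a domain by means of
concepts, which denote sets of individuals, and of general concept inclusions
(GCIs) $C \sqsubseteq D$, which compare these sets. In the DL $\ALC$, concepts
are built with the Boolean operators and the quantifiers $\exists r$ and
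$\forall r$. Its fragment $\EL$ keeps only $\top$, $\sqcap$ and $\exists r$.
Even a finite model satisfies infinitely many GCIs, and one may ask whether
finitely many of them entail the rest. Over a finite signature the answer is
positive. Baader and Distel~\cite{BD08} proved this for $\EL$ through formal
concept analysis, and Aiguier, Atif, Bloch and
Hudelot~\cite[Theorem~3]{AABH} proved it for $\ALC$.

The proof in~\cite{AABH} chooses a representative concept for each definable
set and tabulates the action of each constructor on the representatives. It
then shows, constructor by constructor, that the tables reduce every concept
to its representative. Later constructions for other DLs also rest on
representatives. Guimar\~aes, Ozaki, Persia and Sertkaya~\cite{GOPS} use most
specific concepts, whose depth they bound by shortening walks in graphs.
Hosemann, Jung, Lutz and Rudolph~\cite[Section~3]{HJLR} treat $\EL$ and its
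extension $\ELI$ by inverse roles with five families of axioms between
representatives. The table method of~\cite{AABH,HJLR} is the simplest earlier
approach known to us. The algebraic fact behind it is classical: in a finitely
generated algebra of finite type, a congruence of finite index is finitely
generated~\cite{RS78} (see also~\cite{Kozen}).

In this paper we show that representatives and tables can be dispensed with. A
sufficiently high concept contains two nested subconcepts of bounded height
that denote the same set, and replacing the outer one by the inner one makes
it shorter. This single step proves the theorem. We borrow it from the pumping
lemma for tree automata~\cite{TATA}; our contribution is its use as a direct
proof of completeness. None of the results cited above is assumed.

Section~\ref{sec:alc} fixes the notation, and Section~\ref{sec:main} contains
the whole proof. The next two sections are complements on which that proof
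does not depend. Section~\ref{sec:algo} computes a small basis, and
Section~\ref{sec:cov} deals with complete covarieties.

\section{The DL $\ALC$}
\label{sec:alc}

\subsection{Syntax}

A signature $\Sigma=(N_C,N_R)$ consists of a set of concept names and a set of
role names. It is finite if both sets are.

\begin{definition}[Concepts and GCIs]
The {\bf concepts} over $\Sigma$ are given by the grammar
\[
C,D ::= \top \mid \bot \mid c \mid C\sqcap D \mid C\sqcup D \mid C^c
\mid \exists r.C \mid \forall r.C \qquad (c\in N_C,\ r\in N_R).
\]
A {\bf GCI} is an expression $C\sqsubseteq D$. We write $C\equiv D$ for the
two GCIs $C\sqsubseteq D$ and $D\sqsubseteq C$.
\end{definition}

We identify a concept with its syntax tree, whose subtrees are its
{\bf subconcepts}. Its {\bf length} is the number of nodes. Its {\bf height}
is $0$ for a leaf, and otherwise one more than the largest height of an
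argument. The length of a GCI is the sum of the lengths of its two sides, and
its height is the larger of their heights. Over a finite signature there are
finitely many node labels, and a node has at most two children. Hence there
are only finitely many GCIs of any given height.

\subsection{Semantics}

\begin{definition}[Model and evaluation]
A {\bf $\Sigma$-model} $\I$ has a non-empty carrier $\Delta^\I$, a subset
$c^\I\subseteq\Delta^\I$ for each $c\in N_C$, and a binary relation $r^\I$ on
$\Delta^\I$ for each $r\in N_R$. It is finite if its carrier is. The
{\bf evaluation} $C^\I\subseteq\Delta^\I$ of a concept is obtained by reading
$\top,\bot,\sqcap,\sqcup,(\cdot)^c$ as the Boolean operations on subsets of
$\Delta^\I$, and by setting
\begin{align*}
(\exists r.C)^\I &= \{a \mid \text{some $r^\I$-successor of $a$ is in } C^\I\},\\
(\forall r.C)^\I &= \{a \mid \text{every $r^\I$-successor of $a$ is in } C^\I\}.
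\end{align*}
\end{definition}

In a given model, the evaluation of a compound concept depends on its
arguments only through their evaluations. It is therefore unchanged when a
subconcept is replaced by a concept with the same evaluation.

\begin{definition}[Satisfaction and consequence]
The GCI $C\sqsubseteq D$ is {\bf true} in $\I$ if $C^\I\subseteq D^\I$. A
{\bf model of} a set $\T$ of GCIs is a $\Sigma$-model, finite or not, in which
all members of $\T$ are true. A GCI $\varphi$ is a {\bf consequence} of $\T$,
written $\T\models\varphi$, if it is true in every model of $\T$.
\end{definition}

\begin{example}
\label{ex:model}
Let $N_C=\{\Day\}$ and $N_R=\{\nxt\}$. Take $\Delta^\I=\{0,1\}$,
$\Day^\I=\{0\}$ and $\nxt^\I=\{(0,1),(1,0)\}$. The GCI
$(\exists\nxt.)^k\Day\sqsubseteq\Day$, with $k$ quantifiers, is true in $\I$
exactly when $k$ is even.
\end{example}

\section{A proof of the finite basis theorem for the DL $\ALC$}
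\label{sec:main}

\begin{definition}[Basis]
For a class $\K$ of $\Sigma$-models, let $\GCI(\K)$ be the set of GCIs true in
all members of $\K$. A {\bf basis} of $\GCI(\K)$ is a set $\T$ of GCIs that is
\begin{itemize}
\item {\bf sound}: $\T\subseteq\GCI(\K)$;
\item {\bf complete}: $\T\models\varphi$ for every $\varphi\in\GCI(\K)$.
\end{itemize}
\end{definition}

\begin{theorem}[Finite basis]
\label{thm:main}
Let $\I$ be a model with $n<\infty$ elements over a finite signature, and let
$N=2^n$. The set $\T$ of all GCIs of height at most $N$ that are true in $\I$
is a finite basis of $\GCI(\{\I\})$.
\end{theorem}

\begin{proof}
The set $\T$ is finite and sound. Suppose that it is not complete, and let
$\varphi$ be a shortest GCI that is true in $\I$ and is not a consequence of
$\T$. Since $\varphi\notin\T$, one of its sides has height greater than $N$.
Descending from that side, always into a highest argument, we meet nested
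subconcepts $E_N,\ldots,E_1,E_0$, where $E_i$ has height $i$. As $\Delta^\I$
has only $N$ subsets, $E_i^\I=E_j^\I$ for some $i<j$. Thus $\T$ contains
$E_i\equiv E_j$. Replace this occurrence of $E_j$ in $\varphi$ by its proper
subconcept $E_i$. The resulting GCI $\psi$ is shorter than $\varphi$, and it
has the same truth value as $\varphi$ in every model of $\T$, including $\I$.
So $\psi$ is also true in $\I$ and not a consequence of $\T$, contrary to the
choice of $\varphi$.
\end{proof}

\begin{example}
In Example~\ref{ex:model} we have $N=4$. For the GCI
$(\exists\nxt.)^6\Day\sqsubseteq\Day$, the nested subconcepts are
$E_i=(\exists\nxt.)^i\Day$, and $E_0^\I=E_2^\I$. Replacing $E_2$ by $E_0$
gives $(\exists\nxt.)^4\Day\sqsubseteq\Day$, which belongs to $\T$.
\end{example}

Four ingredients of the proof in~\cite{AABH} have disappeared: the choice of
representatives, the axiom schemes relating them, the normal form argument
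with its cases, and the final passage from equivalences to inclusions. We
never need to know which sets are definable, or what the constructors mean.
The same proof therefore applies to any DL with finitely many constructors of
fixed finite arity, each evaluated from the evaluations of its arguments. Over
a finite signature this includes $\EL$ and $\ELI$, with or without $\bot$, and
so it reproves the existence of finite bases for these
logics~\cite{BD08,HJLR}.

Theorem~\ref{thm:main} has the same hypotheses as~\cite[Theorem~3]{AABH},
where the finiteness of $\I$ appears in the heading and in the proof. Neither
hypothesis can be omitted.
\begin{itemize}
\item Let $N_C$ be infinite, and let $\I$ be a one-element model in which all
names are empty. A finite sound set omits some $c\in N_C$. Making $c$
non-empty keeps this set true and falsifies $c\sqsubseteq\bot$.
\item Let $\Sigma=(\{c\},\{r\})$. For $S\subseteq\mathbb{N}$, consider the
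model on $\mathbb{N}$ that interprets $c$ by $S$ and $r$ by
$\{(i+1,i)\mid i\in\mathbb{N}\}$. It satisfies
$(\exists r.)^i\,\forall r.\bot\sqsubseteq c$ exactly when $i\in S$. This
gives uncountably many sets of true GCIs, of which only countably many can
have a finite basis.
\end{itemize}

\section{An algorithm for computing a small basis}
\label{sec:algo}

The algorithm of~\cite[Section~5]{AABH} assumes a separation condition on the
elements of the model. Theorem~\ref{thm:main} gives an algorithm without that
condition: list the GCIs of height at most $2^n$ and keep the true ones. Its
output, however, is far larger than the tables of~\cite{AABH}.

When size matters, negation allows us to use partition
refinement~\cite{KS90} instead. The axioms produced below are a variant of the
Jankov--Fine formulas of modal logic~\cite{Fine}. For a finite set $P$ of
concepts, call {\bf tests} of $P$ the concept names and the concepts
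$\exists r.A$ with $r\in N_R$ and $A\in P$. An empty union of concepts stands
for $\bot$.

\begin{enumerate}
\item Set $P=\{\top\}$.
\item While there are $A\in P$ and a test $E$ of $P$ such that $A\sqcap E$ and
$A\sqcap E^c$ are both non-empty in $\I$, replace $A$ in $P$ by these two
concepts.
\item Return the set $\B$ consisting of
$E\equiv\bigsqcup\{A\in P\mid A^\I\subseteq E^\I\}$ for each test $E$ of $P$.
\end{enumerate}

\begin{example}
On the model of Example~\ref{ex:model}, splitting $\top$ by the test $\Day$
ends the loop. After removing a tautology and the conjuncts $\top$, the output
is $\exists\nxt.\Day\equiv\Day^c$ and $\exists\nxt.(\Day^c)\equiv\Day$.
\end{example}

\begin{theorem}[Correctness]
Let $\I$ be a model with $n<\infty$ elements over a finite signature. The
algorithm stops after at most $n-1$ replacements, and $\B$ is a basis of
$\GCI(\{\I\})$ made of at most $|N_C|+n|N_R|$ equivalences.
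\end{theorem}

\begin{proof}
Two properties hold initially and are kept by each replacement:
\begin{itemize}
\item[(a)] in every model, each element belongs to exactly one member of $P$;
\item[(b)] every member of $P$ is non-empty in $\I$.
\end{itemize}
Hence $|P|\le n$, which gives both bounds. When the loop ends, for every
$A\in P$ and every test $E$, the set $A^\I$ is contained in $E^\I$ or disjoint
from it. With (a), this shows that $\B$ is sound.

Call a concept $C$ \emph{covered} if $\B\models C\equiv\bigsqcup X$ for some
$X\subseteq P$. The tests are covered. By (a), so are $\top$, $\bot$ and all
Boolean combinations of covered concepts. If $\B\models C\equiv\bigsqcup X$,
then $\B\models\exists r.C\equiv\bigsqcup_{A\in X}\exists r.A$. The right-hand
side is a union of tests, so $\exists r.C$ is covered. Since $\forall r.C$ is
equivalent to $(\exists r.(C^c))^c$, it follows by induction that every
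concept is covered.

Now let $C\sqsubseteq D$ be true in $\I$, and choose $X,Y\subseteq P$ with
$\B\models C\equiv\bigsqcup X$ and $\B\models D\equiv\bigsqcup Y$. As $\I$ is
a model of $\B$, (a) and (b) give $X\subseteq Y$. Hence
$\B\models C\sqsubseteq D$.
\end{proof}

\section{Extension to finitely generated complete covarieties}
\label{sec:cov}

We finally recover the extension given in~\cite[Section~6]{AABH}. The
preservation argument is the standard one, also used there.

\begin{definition}[Morphism]
A {\bf morphism} $\mu:\J\to\J'$ is a map $\Delta^\J\to\Delta^{\J'}$ such that:
\begin{itemize}
\item $c^\J=\mu^{-1}(c^{\J'})$ for every $c\in N_C$;
\item for every $r\in N_R$ and $a\in\Delta^\J$, $\mu$ maps the set of
$r^\J$-successors of $a$ onto the set of $r^{\J'}$-successors of $\mu(a)$.
\end{itemize}
\end{definition}

\begin{definition}[Complete covariety]
A class of $\Sigma$-models is a {\bf complete covariety} if it contains the
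domain of every morphism into one of its members, the target of every
surjective morphism from one of its members, and the coproduct (disjoint
union) of every non-empty family of its members. We write $\Cv(\K)$ for the
least complete covariety containing $\K$. It is {\bf finitely generated} if
$\K$ can be chosen to be a finite set of finite models.
\end{definition}

\begin{theorem}
If $\K$ is a finite set of finite models over a finite signature, then
$\GCI(\Cv(\K))$ has a finite basis.
\end{theorem}

\begin{proof}
Let $n$ be the sum of the sizes of the members of $\K$. The tuple
$(E^\I)_{\I\in\K}$ takes at most $2^n$ values as $E$ ranges over the concepts.
So the proof of Theorem~\ref{thm:main}, with ``true in $\I$'' read as ``true
in all members of $\K$'', gives a finite basis of $\GCI(\K)$.

It remains to check that $\GCI(\Cv(\K))=\GCI(\K)$. For a morphism
$\mu:\J\to\J'$ we have $C^\J=\mu^{-1}(C^{\J'})$, by induction on $C$. Indeed,
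the first condition on $\mu$ handles names, the second handles quantifiers,
and preimages commute with Boolean operations. Thus a GCI true in $\J'$ is
true in $\J$, and conversely if $\mu$ is surjective. The inclusions of the
summands into a coproduct are morphisms whose images cover it, so a GCI true
in all summands is true in the coproduct. The models of $\GCI(\K)$ therefore
form a complete covariety. It contains $\K$, hence $\Cv(\K)$, and so
$\GCI(\K)\subseteq\GCI(\Cv(\K))$. The reverse inclusion follows from
$\K\subseteq\Cv(\K)$.
\end{proof}

\section{Conclusion}

For a finite model over a finite signature, the finite basis theorem for
$\ALC$ comes down to one application of the pigeonhole principle along a
branch of a syntax tree. The argument names an explicit basis, is independent
of the meaning of the constructors, and applies equally to finite sets of
finite models. It does not address logics with fixpoint definitions, such as
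$\EL_{gfp}$, whose concepts are not built from finitely many constructors in
the above sense.

\begin{thebibliography}{10}

\bibitem{handbook}
F.~Baader, D.~Calvanese, D.~McGuinness, D.~Nardi, P.~F. Patel-Schneider
(Eds.), The Description Logic Handbook, Cambridge University Press, 2003.

\bibitem{BD08}
F.~Baader, F.~Distel, A finite basis for the set of $\EL$-implications holding
in a finite model, in: ICFCA 2008, Vol. 4933 of Lecture Notes in Computer
Science, Springer, 2008, pp. 46--61.

\bibitem{AABH}
M.~Aiguier, J.~Atif, I.~Bloch, C.~Hudelot, A finite basis theorem for the
description logic $\ALC$, arXiv:1502.07634, 2015.

\bibitem{GOPS}
R.~Guimar\~aes, A.~Ozaki, C.~Persia, B.~Sertkaya, Mining $\EL^\bot$ bases with
adaptable role depth, Journal of Artificial Intelligence Research 76 (2023)
883--924.

\bibitem{HJLR}
S.~Hosemann, J.~C. Jung, C.~Lutz, S.~Rudolph, Fitting ontologies and
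constraints to relational structures, arXiv:2508.13176, 2025.

\bibitem{RS78}
I.~Rival, B.~Sands, A note on the congruence lattice of a finitely generated
algebra, Proceedings of the American Mathematical Society 72 (1978) 451--455.

\bibitem{Kozen}
D.~Kozen, Partial automata and finitely generated congruences: an extension of
Nerode's theorem, in: J.~N. Crossley, J.~B. Remmel, R.~A. Shore, M.~E.
Sweedler (Eds.), Logical Methods, Birkh\"auser, 1993.

\bibitem{TATA}
H.~Comon, M.~Dauchet, R.~Gilleron, F.~Jacquemard, D.~Lugiez, C.~L\"oding,
S.~Tison, M.~Tommasi, Tree Automata Techniques and Applications, 2007, Ch.~1.

\bibitem{KS90}
P.~C. Kanellakis, S.~A. Smolka, CCS expressions, finite state processes, and
three problems of equivalence, Information and Computation 86 (1990) 43--68.

\bibitem{Fine}
K.~Fine, An ascending chain of S4 logics, Theoria 40 (1974) 110--116.

\end{thebibliography}

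\end{document}
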